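# Separating Online Learning from Efficient ERM via Masking and List Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A class $H$ of binary classifiers on $n$ known points can be learned online with $\log_2|H|$ mistakes. Efficient conversions from empirical risk minimization (ERM) guarantee only $O(\sqrt{n\log|H|})$, and existing lower bounds explain this gap only for learners that treat ERM as a black box. We show that the gap is computational. Assuming one-way functions exist, for every $\varepsilon>0$ we construct classes with $\log_2|H|\le n^\varepsilon$ for which weighted agnostic ERM is solvable exactly in polynomial time, yet every polynomial-time online learner makes $\Omega(\sqrt n)$ mistakes. This holds even though the labels are realizable and the learner knows the class and the order of the points. The exponent $1/2$ is optimal. The construction also gives the optimal exponent $1/4$ in the dependence of efficient regret on the domain size and on the smoothness of the adversary. Finally, it shows that VC and Littlestone dimension are NP-hard to approximate within $n^{1/2-\varepsilon}$, under randomized reductions, even for classes with efficient ERM.

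## 1 Introduction

Many online learning algorithms work by counting. The Halving algorithm compares the numbers of consistent hypotheses that vote for each label, and it makes at most $\log_2|H|$ mistakes on a finite class $H$ (Littlestone 1988). Batch learning needs only optimization, in the form of empirical risk minimization. For several classes where optimization is easy, including paths in acyclic graphs and bipartite matchings, exact or approximate counting is also tractable (Takimoto and Warmuth 2003; Jerrum, Sinclair, and Vigoda 2004). It is natural to ask whether efficient ERM always comes with an efficient counterpart of Halving.

On exponentially large domains, information can be hidden in instances that the learner has not yet seen. Blum (1994) used this to separate efficient PAC learning from efficient mistake-bound learning, and Hazan and Koren (2016) proved a separation relative to an optimization oracle. The transductive setting removes this obstacle by announcing all $n$ instances in advance. There, efficient ERM does give an efficient online learner (Kakade and Kalai 2005), with $O(\sqrt{n\log|H|})$ mistakes (Cesa-Bianchi and Shamir 2011). Similar polynomial losses appear in the known conversions for small domains and smoothed adversaries (Haghtalab et al. 2022; Block et al. 2022).

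Recent work studies these losses in the oracle model. Attias, Hanneke, and Ramaswami (2025) gave tradeoffs between mistakes and ERM calls. Wu (2026) showed that polynomially many weighted ERM calls cannot recover the Halving bound in the transductive setting. An oracle lower bound, however, relies on keeping the learner ignorant of the class, and it does not require the oracle to have an efficient implementation. It leaves open whether a learner who knows the class can approach the Halving bound whenever ERM really does run in polynomial time.

We answer this question in the negative, assuming only that one-way functions exist. Our classes have $\log_2|H|\le n^\varepsilon$ and a public, exact, polynomial-time ERM algorithm, but efficient learners make $\Omega(\sqrt n)$ mistakes on them. To our knowledge, this is the first such separation on a known domain of polynomial size outside the oracle model.

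The difficulty is that ERM must optimize over hypotheses determined by exponentially many cryptographic keys. We add a small set of random hypotheses, called masks, that perform at least as well as most of the keyed ones. We then show that an objective on which the masks do not suffice must itself reveal a key, in a form that a list-recovery algorithm can decode. The optimizer therefore finds a key whenever it needs one, while the learner cannot obtain a key early.

The closest earlier work is that of Wu (2026) and Blum (1994). Shielding part of a class from optimization queries is an idea from oracle lower bounds. Keys that reveal the past but not the future come from Blum's separation, and we implement them by reading a forward-secure generator (Bellare and Yee 2003) backwards. Decatur, Goldreich, and Ron (1999) combined codes and keys for a different learning separation. Our estimate for random masks builds on the tilting arguments of Montgomery-Smith (1990) and Dyer, Füredi, and McDiarmid (1992).

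## 2 Background

We identify a classifier on $[n]$ with a vector in $\{\pm1\}^n$. The known positive results can be expressed through randomly perturbed optimization.

**Definition 1.** The unnormalized Rademacher complexity of a nonempty set $A\subseteq\{\pm1\}^n$ is
$$\mathcal R(A)=\mathbb E_\xi\Big[\max_{h\in A}\langle \xi,h\rangle\Big],$$
where $\xi$ is uniform on $\{\pm1\}^n$.

This quantity is nonnegative and monotone in $A$. It is at most $\sqrt{2n\ln|A|}$ (Massart 2000). By chaining and the packing bound of Haussler (1995), it is also $O(\sqrt{n\,\mathrm{VC}(A)})$.

**Proposition 1** (Barvinok 1997; in this form, Kuck, Sabharwal, and Ermon 2018). *If splitting $A$ by the value of one coordinate gives nonempty sets $A^+$ and $A^-$, then*
$$\tfrac12\big(\mathcal R(A^+)+\mathcal R(A^-)\big)\le\mathcal R(A)-1.$$

This yields the two upper bounds that we will match. First, a learner with ERM can estimate $\mathcal R$ on both halves of the version space to within $1/4$, enforcing past labels by large weights. It predicts the half with the larger estimate, or the only nonempty half. Each mistake reduces $\mathcal R$ by at least $3/4$, so the learner makes $O(\sqrt{n\log|H|})$ mistakes.

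Second, following the half of smaller complexity down a shattered tree gives
$$\mathrm{VC}(H)\le\mathrm{Ldim}(H)\le\mathcal R(H)=O\big(\sqrt{n\,\mathrm{VC}(H)}\big).\tag{1}$$
Hence ERM approximates both dimensions within a factor $O(\sqrt n)$.

We also use the code of Parvaresh and Vardy (2005), in the form analyzed by Guruswami, Umans, and Vadhan (2009). The appendix includes the short proof.

**Proposition 2.** *Let $R$ be prime, $\lambda\ge2$, $r\ge1$, and $\Sigma=\mathbb F_R^r$. There is a map $\mathrm{Enc}:\{0,1\}^\lambda\to\Sigma^R$ with the following property. Given $\Lambda\subseteq\Sigma$ with $|\Lambda|<\lambda^r$, one can list every $z$ such that $\mathrm{Enc}(z)_i\in\Lambda$ for more than $r\lambda^2$ indices $i$. Encoding and listing take deterministic time $\mathrm{poly}(R,\lambda^r)$.*

## 3 Problem Setup

An *exact ERM algorithm* for $H\subseteq\{\pm1\}^n$ takes any rational vector $w$ and returns an element of
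$$\operatorname*{arg\,max}_{h\in H}\langle w,h\rangle.$$
This includes minimizing the error on any weighted labeled sample, realizable or not, by taking $w_i$ to be the net signed weight at point $i$.

In *transductive online learning*, a target $h\in H$ is fixed in advance. For $i=1,\dots,n$, the learner predicts $h(i)$ and then observes it. An *efficient learner* is a family of randomized circuits of size polynomial in $n$. The circuits may depend arbitrarily on $H$, and their predictions need not come from $H$. In particular, they may contain the ERM algorithm and any polynomial amount of advice about the class.

**Assumption 1.** *There is a one-way function secure against polynomial-size circuits.*

By Håstad et al. (1999), this gives a polynomial-time map
$$\mathsf G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times\{\pm1\}$$
such that polynomial-size circuits distinguish its output on a uniform input from uniform with only negligible advantage.

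## 4 A Hard Class with Efficient ERM

Fix a positive integer $L$ and let $R$ be a sufficiently large prime. Hidden constants and the degrees of polynomials may depend on $L$. Set
$$q=2^{12}R,\qquad \lambda=\lceil R^{1/(2L)}\rceil,\qquad r=12L^2,\qquad \kappa=r\lambda^2.$$
Let $\Sigma=\mathbb F_R^r$ and $M=|\Sigma|$. Define lengths by
$$m_L=1,\qquad m_{\ell-1}=1+Rq\,m_\ell,\qquad n=m_0.$$
We use the complete $R$-ary tree of depth $L$, with its nodes numbered $1,\dots,K$ in preorder. Then
$$R^{2L}\le n=O(R^{2L}),\qquad K-1\ge R^L=\Omega(\sqrt n),\qquad\kappa^L=O(R).\tag{2}$$

### 4.1 Construction Strategy

Each node of the tree will carry one unpredictable bit. A node's word consists of this bit followed by $R$ slots, one for each child. A slot contains either a mask or a diluted copy of the child's word.

**Definition 2.** An *embedding* $\phi:\{\pm1\}^m\to\{\pm1\}^{[m]\times[q]}$ is specified by positions $\rho\in[q]^m$ and signs $\xi\in\{\pm1\}^{[m]\times[q]}$:
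$$\phi(a)_{ij}=\begin{cases}\xi_{ij}a_i,&j=\rho_i,\\ \xi_{ij},&j\ne\rho_i.\end{cases}$$
The output coordinates are ordered lexicographically. In a *random embedding*, $\rho$ and $\xi$ are independent and uniform.

A *context* is a string over $\Sigma$ of length at most $L$. A *table* specifies, for each $1\le\ell\le L$:

- a nonempty set of masks $U_\ell\subseteq\{\pm1\}^{qm_\ell}$;
- an embedding $\phi_c$ with input length $m_\ell$, for every context $c$ of length $\ell$.

The entire table is public.

**Definition 3.** A *configuration* consists of:

- a set of *open* nodes that contains the root and the parent of each of its other members;
- a bit $y_v\in\{\pm1\}$ at each open node;
- a symbol in $\Sigma$ at each open node other than the root;
- a mask in $U_\ell$ at each closed depth-$\ell$ node whose parent is open.

The context $c(v)$ of an open node is the string of symbols on the path from the root to $v$. The word of an open leaf is its bit. The word of an open node with children $v_1,\dots,v_R$ is
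$$\mathrm{word}(v)=\big(y_v,\mathrm{slot}(v_1),\dots,\mathrm{slot}(v_R)\big).$$
Here $\mathrm{slot}(v_i)$ is the mask at $v_i$ if $v_i$ is closed, and $\phi_{c(v_i)}(\mathrm{word}(v_i))$ if it is open. The configuration represents the hypothesis $\mathrm{word}(\mathrm{root})\in\{\pm1\}^n$.

### 4.2 Masking the Embedded Words

Let $G_c$ be the set of all words that an open node with context $c$ can have. Thus $G_c=\{\pm1\}$ when $|c|=L$, and otherwise
$$G_c=\{\pm1\}\times\Big(U_{|c|+1}\cup\bigcup_{s\in\Sigma}\phi_{cs}(G_{cs})\Big)^R.$$
For $|c|<L$ and a real weight vector $x$ on one slot, call a symbol *live* if it can beat every mask:
$$\mathrm{Live}_c(x)=\Big\{s\in\Sigma:\ \max_{a\in G_{cs}}\langle x,\phi_{cs}(a)\rangle>\max_{u\in U_{|c|+1}}\langle x,u\rangle\Big\}.$$
Set $B=2n^2$. A table is *good* if $|\mathrm{Live}_c(x)|<B$ for all $c$ and all $x$. This bound does not grow with the alphabet size $M$, which is what makes list recovery possible.

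To generate a table, put
$$\beta=32\ln\big(6(2RM)^{L+1}\big)=O(\log R).$$
Let each $U_\ell$ consist of $\lceil4e^\beta B\rceil$ uniform vectors and let each embedding be random, with all choices independent. This table has polynomial size.

**Lemma 1.** *The random table is good with probability at least $1-2^{-n}$.*

The proofs of this lemma and the next three are in the appendix. From now on we fix a good table of this size.

### 4.3 Optimizing over the Class

We now link the symbols and bits through a chain of keys. Given $t\in[K]$ and $z\in\{0,1\}^\lambda$, define
$$z_t=z,\qquad (z_v,b_v)=\mathsf G(z_{v+1})\quad\text{for }v=t-1,\dots,1.\tag{3}$$

**Definition 4.** A configuration is *$(t,z)$-legal* if the following hold.

1. Every node $v\le t$ is open, and $y_v=b_v$ for every $v<t$.
2. If $v\le t$ and its $i$th child is open, that child has symbol $\mathrm{Enc}(z_v)_i$.
3. Every open node $v>t$ has at most $\kappa$ open children.

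We also allow $t=0$. In that case only the third condition applies, and we call the configuration *thin*. The class $H$ consists of the hypotheses represented by configurations that are legal for some $(t,z)$.

One key describes all the subtrees that lie before $t$, and few nodes after $t$ are open. This keeps the class small.

**Lemma 2.** $\log_2|H|=O(R^3\log R)$. *In particular, $\log_2|H|\le n^{2/L}$ for large $R$.*

To optimize, we pass the objective $w$ down the tree. For each node $v$ and each context $c$ whose length is the depth of $v$, we define a *local objective* $w^{v,c}$. At the root it is $w$. At an internal node, split it as
$$w^{v,c}=(x_0^{v,c},x_1^{v,c},\dots,x_R^{v,c})$$
according to the bit and the $R$ slots. Then $w^{v_i,cs}$ is the linear part of the affine map $a\mapsto\langle x_i^{v,c},\phi_{cs}(a)\rangle$.

> **Algorithm 1: Exact ERM for $H$**
>
> **Inputs:** A good table and a weight vector $w$.
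>
> **Output:** A maximizer of $\langle w,h\rangle$ over $H$.
>
> 1. For every pair $(v,c)$, compute $w^{v,c}$ and $\max_{a\in G_c}\langle w^{v,c},a\rangle$.
> 2. For every such pair with $v$ internal, form $\Lambda(v,c)=\bigcup_{i=1}^R\mathrm{Live}_c(x_i^{v,c})$.
> 3. Apply Proposition 2 to each $\Lambda(v,c)$ and record $(v,z)$ for every listed key $z$. Also record $(0,0^\lambda)$.
> 4. For each recorded pair $(t,z)$, find the best $(t,z)$-legal configuration by dynamic programming.
> 5. Return the best hypothesis found.

**Lemma 3.** *Algorithm 1 runs in deterministic polynomial time and is correct for every $w$.*

### 4.4 Bounding the Number of Mistakes

Choose $z_K$ uniformly and generate the chain (3) with $t=K$. The *random target* $h^*$ is represented by the $(K,z_K)$-legal configuration with $y_K=1$. All of its nodes are open.

**Lemma 4.** *There are positions $p_1<\dots<p_{K-1}$ and signs $e_v$ such that $h^*(p_v)=e_vb_v$, with the following properties.*

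*(a) The position $p_v$, the sign $e_v$, and the labels $h^*(1),\dots,h^*(p_v-1)$ can be computed in polynomial time from $v$, $z_v$, and the table.*

*(b) Under Assumption 1, polynomial-size circuits distinguish $(z_v,b_v)$ from a uniform pair with negligible advantage, uniformly in $v$.*

These lemmas give our main result.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there are $c_\varepsilon>0$ and classes $H_n\subseteq\{\pm1\}^n$, defined for all large $n$, such that:*

1. *$\log_2|H_n|\le n^\varepsilon$.*
2. *$H_n$ has a description of polynomial size, and a single deterministic polynomial-time algorithm solves exact ERM given this description.*
3. *For every efficient learner and all sufficiently large $n$, some target in $H_n$ causes at least $c_\varepsilon\sqrt n$ expected mistakes.*

*A description with these properties can be sampled in polynomial time, with exponentially small failure probability.*

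*Proof.* Take $L\ge2/\varepsilon$. The first two claims and the sampling statement follow from Lemmas 1–3.

Fix an efficient learner and a node $v<K$. Consider the following test on a pair $(z,b)$. It uses Lemma 4(a), with $z_v=z$, to run the learner up to position $p_v$, and it accepts if the prediction there differs from $e_vb$. On a uniform pair it accepts with probability exactly $1/2$.

By Lemma 4(b), the learner therefore errs on $h^*(p_v)$ with probability at least $1/3$, for every $v<K$ once $n$ is large. The positions are distinct, so the expected number of mistakes is at least $(K-1)/3=\Omega(\sqrt n)$. Some fixed target attains at least this average.

For a general domain size, use the largest prime $R$ for which the construction fits, and pad every hypothesis with $+1$. By Bertrand's postulate, this changes the lower bound by a constant factor. ∎

## 5 Applications

### 5.1 Small Domains and Smoothed Adversaries

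In agnostic online learning on $[n]$, an adversary chooses $T$ labeled points, with repetitions allowed. Regret is the learner's number of mistakes minus that of the best hypothesis. Exponential weights achieves regret $O(\sqrt{T\log|H|})$. Haghtalab et al. (2022) gave an efficient conversion from ERM with regret $O(\sqrt T\,(dn)^{1/4})$, where $d=\mathrm{VC}(H)$.

**Theorem 2.** *Under Assumption 1, for the classes of Theorem 1 and every polynomially bounded $T=T(n)$, every efficient learner has expected regret*
$$\Omega\big(\min\{T,\ \sqrt T\,n^{1/4}\}\big)$$
*against some oblivious adversary.*

Since $d\le n^\varepsilon$, the exponent $1/4$ is optimal.

An adversary is $\sigma$-smooth if its instance distributions have density at most $1/\sigma$ with respect to the uniform distribution. Every adversary on $[n]$ is $(1/n)$-smooth. Theorem 2 therefore gives regret $\Omega(\sqrt T\sigma^{-1/4})$ for polynomially bounded $T\ge\sigma^{-1/2}$. This matches the exponent of $\sigma$ in the $\widetilde O(\sqrt{dT}\sigma^{-1/4})$ upper bound of Haghtalab et al. Their algorithm-independent lower bound concerns oracle algorithms with running time $o(\sqrt{d/\sigma})$. Ours allows any polynomial running time and full knowledge of the class.

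### 5.2 Approximating VC and Littlestone Dimension

Mossel and Umans (2002) proved that VC dimension is hard to approximate for classes described by general circuits, where ERM is itself intractable. With efficient ERM, Eq. (1) gives an $O(\sqrt n)$-approximation. Replacing the keys by NP witnesses shows that this exponent is optimal.

**Theorem 3.** *For every $\varepsilon>0$, there is a randomized polynomial-time reduction from a Boolean formula $\Phi$ to a program with a fixed polynomial time bound. Except with exponentially small probability, the program solves exact ERM for a class $H_\Phi\subseteq\{\pm1\}^n$ such that:*

- *if $\Phi$ is satisfiable, then $\mathrm{VC}(H_\Phi)=\Omega(\sqrt n)$;*
- *if $\Phi$ is unsatisfiable, then $\log_2|H_\Phi|\le n^{\varepsilon/2}$.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of $\mathrm{VC}(H)$, $\mathrm{Ldim}(H)$, and $\log_2|H|$ can be approximated within $n^{1/2-\varepsilon}$ in randomized polynomial time, even given an efficient ERM program.*

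### 5.3 Analysis

Some complexity assumption is necessary in Theorem 1. Exact ERM decides whether $h\in H$ by taking $w=h$. If $\mathrm P=\mathrm{NP}$, version spaces can then be approximately counted in polynomial time (Stockmeyer 1985), and approximate Halving makes $O(\log|H|)$ mistakes.

Our construction has two limitations. The table is sampled rather than constructed deterministically, although it is public and can be fixed once. Also, the degree of the ERM running time grows as $\varepsilon$ decreases, so we do not reach polylogarithmic $\log|H|$. Wu (2026) obtains $\exp(\Omega(\log n/\log\log n))$ mistakes in the oracle model when $\log|H|=\Theta(\log^2n)$, a regime that Theorem 1 does not cover.

## 6 Conclusion

Assuming one-way functions, polynomial-time ERM does not give an efficient counterpart of Halving, even on a known sequence of points. The exponents in the known conversions from batch to online learning remain optimal when the learner has full access to the class and its ERM algorithm. It remains open whether the table can be made explicit, and whether a separation holds with polylogarithmic $\log|H|$ and polynomial-time ERM.

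## Appendix

We begin with the **masking bound**, which is the probabilistic core of the construction. We then prove the **size bound**, establish **list recovery**, and use it for **exact optimization**. The last parts prove **unpredictability** and the two applications. Assumption 1 is used only for unpredictability and the regret bound.

### A.1 Masking Bound

A *halfspace* is a set $\{y\in\{\pm1\}^N:\langle w,y\rangle>\theta\}$. Call it *small* if its uniform measure is less than $e^{-\beta}/4$. Note that $\beta\ge8$. We first reduce arbitrary weights to bounded ones.

**Lemma 5.** *Every small halfspace is contained in $\{y:\langle g,y\rangle>\beta/2\}$ for some $g$ with $\|g\|_\infty\le1$ and $\|g\|_2^2\le\beta$.*

*Proof.* Let $E=\{y:\langle w,y\rangle>\theta\}$ be small. If $w$ has at most $\beta$ nonzero entries, then $E$ is empty or has measure at least $2^{-\beta}$. It must be empty, and $g=0$ works.

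Otherwise, by continuity, we can rescale $(w,\theta)$ by a positive factor so that $\sum_i\min\{1,w_i^2\}=\beta$. Let $g$ be $w$ with each entry clipped to $[-1,1]$. Then $\|g\|_2^2=\beta$.

Let $Y\in\{\pm1\}^N$ have independent coordinates with mean $g$. Wherever $w_i\ne g_i$, we have $Y_i=\operatorname{sign}(w_i)$. Hence
$$\langle w,Y\rangle=\|w-g\|_1+\langle g,Y\rangle.$$
The last term has mean $\beta$ and variance at most $\beta$. By Chebyshev's inequality, $Y$ lies in
$$F=\{y:\langle w,y\rangle>\|w-g\|_1+\beta/2\}$$
with probability at least $1-4/\beta\ge1/2$.

The density of $Y$ with respect to the uniform measure is $\prod_i(1+g_iy_i)$. Its second moment is $\prod_i(1+g_i^2)\le e^\beta$. By Cauchy–Schwarz, $F$ has uniform measure at least $e^{-\beta}/4$.

Thus $F\not\subseteq E$, which forces $\theta>\|w-g\|_1+\beta/2$. Every $y\in E$ now satisfies
$$\langle g,y\rangle\ge\langle w,y\rangle-\|w-g\|_1>\beta/2.\qquad∎$$

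**Lemma 6.** *Fix $A\subseteq\{\pm1\}^m$ with $\ln|A|\le3\beta R$ and a small halfspace $E\subseteq\{\pm1\}^{qm}$. A random embedding satisfies*
$$\Pr[\phi(A)\cap E\ne\emptyset]\le\eta:=3e^{-\beta/32}.$$

*Proof.* Take $g$ from Lemma 5. Put $d_i=g_{i\rho_i}$ and $\tau=1/(64R)$. The $d_i$ are independent, lie in $[-1,1]$, and satisfy $\sum_i\mathbb E d_i^2\le\beta/q$. For every $a\in A$,
$$\langle g,\phi(a)\rangle\le X+Y+Z_a,$$
where
$$X=\sum_i\sum_{j\ne\rho_i}g_{ij}\xi_{ij},\qquad Y=\sum_{i:\,|d_i|>\tau}|d_i|,\qquad Z_a=\sum_{i:\,|d_i|\le\tau}d_i\,\xi_{i\rho_i}a_i.$$
We bound the three terms in turn.

1. Conditional on $\rho$, Hoeffding's inequality gives $\Pr[X\ge\beta/4]\le e^{-\beta/32}$.

2. The variable $Y$ is a sum of independent terms in $[0,1]$, and $\mathbb EY\le\beta/(q\tau)=\beta/64$. Therefore $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}\le e^{\beta/32}$, and $\Pr[Y\ge\beta/8]\le e^{-3\beta/32}$.

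3. Since $\cosh u\le1+u^2$ for $|u|\le1$,
$$\mathbb Ee^{Z_a/\tau}\le\exp\big(\beta/(q\tau^2)\big)=e^{\beta R}.$$
Hence $\Pr[Z_a\ge\beta/8]\le e^{\beta R-8\beta R}$. A union bound gives $\Pr[\max_{a\in A}Z_a\ge\beta/8]\le e^{-4\beta R}$.

Outside these three events, $\langle g,\phi(a)\rangle<\beta/2$ for every $a\in A$, so $\phi(A)$ misses $E$. ∎

*Proof of Lemma 1.* Every slot has length $N\le n-1$. Halfspaces have VC dimension at most $N+1$, so by Sauer's lemma there are at most $(2^N+1)^{N+1}\le2^{n^2}$ of them on $\{\pm1\}^N$.

**Fixing the masks.** A fixed halfspace that is not small misses $U_\ell$ with probability at most $e^{-B}$. Therefore, except with probability at most $L2^{-n^2}$,
$$\text{for every }\ell,\text{ each halfspace disjoint from }U_\ell\text{ is small.}\tag{4}$$
Fix masks satisfying (4). For large $R$ we have $5B\le e^\beta$, so $\ln|U_\ell|\le2\beta$. All remaining probabilities are over the embeddings.

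**One symbol and one halfspace.** For a context $c$ of length $\ell\ge1$, define
$$\delta_\ell=\max_{E\text{ small}}\Pr[\phi_c(G_c)\cap E\ne\emptyset].$$
This depends only on $\ell$. Lemma 6 gives $\delta_L\le\eta$. We claim that, for $\ell<L$,
$$\delta_\ell\le\eta+RM\delta_{\ell+1}.\tag{5}$$

Fix a small halfspace $E=\{y:\langle w,y\rangle>\theta\}$, and let
$$A=\{\pm1\}\times U_{\ell+1}^R\subseteq G_c.$$
Since $\ln|A|\le3\beta R$, Lemma 6 shows that $\phi_c(A)$ meets $E$ with probability at most $\eta$.

Now condition on $\phi_c$. The map $a\mapsto\langle w,\phi_c(a)\rangle$ is affine. Let $x_1,\dots,x_R$ be its coefficient vectors on the slots. Each halfspace
$$E_i=\Big\{y:\langle x_i,y\rangle>\max_{u\in U_{\ell+1}}\langle x_i,u\rangle\Big\}$$
is small by (4).

The sets $\phi_{cs}(G_{cs})$ are independent of $\phi_c$. So, except with probability $RM\delta_{\ell+1}$, none of them meets any $E_i$. In that case a mask is optimal in every slot, and the affine map has the same maximum on $G_c$ as on $A$. Then $\phi_c(G_c)$ meets $E$ only if $\phi_c(A)$ does. This proves (5).

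Solving the recurrence and substituting the value of $\beta$ gives
$$\delta_\ell\le\eta(2RM)^L=\frac1{4RM}.$$

**All symbols and all halfspaces.** Fix a context $c$ with $|c|<L$. The $M$ sets $\phi_{cs}(G_{cs})$ depend on disjoint collections of embeddings, so they are independent. The probability that at least $B$ of them meet a fixed small halfspace is at most
$$\binom MB\delta_{|c|+1}^B\le2^{-B}.$$
Take a union bound over the at most $2^{n^2}$ halfspaces and the polynomially many contexts. Including the failure of (4), the total failure probability is at most $\mathrm{poly}(n)2^{-n^2}\le2^{-n}$.

Finally, for any real $x$, the symbols in $\mathrm{Live}_c(x)$ are exactly those for which $\phi_{cs}(G_{cs})$ meets the halfspace
$$\Big\{y:\langle x,y\rangle>\max_{u\in U_{|c|+1}}\langle x,u\rangle\Big\}.$$
This halfspace is small by (4), so there are fewer than $B$ live symbols. ∎

### A.2 Size Bound

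*Proof of Lemma 2.* There are at most $(K+1)2^\lambda$ pairs $(t,z)$. Fix one of them.

Suppose $t\ge1$. If a node is greater than $t$ and its parent is at most $t$, then that parent is $t$ or an ancestor of $t$. There are at most $LR$ such nodes, and every node greater than $t$ lies in one of their subtrees. When $t=0$, the root plays this role.

Within these subtrees, each open node has at most $\kappa$ open children. Hence at most $2LR\kappa^L$ open nodes are greater than $t$.

If $v<t$ is not an ancestor of $t$, its entire subtree precedes $t$ and is determined by $(t,z)$. It remains to describe $t$, its ancestors, and the open nodes greater than $t$. For each of these we specify its bit and, for each child, a symbol or a mask. This gives
$$\log_2|H|\le\log_2(K+1)+\lambda+\big(L+1+2LR\kappa^L\big)\Big(1+R\log_2\big(M+\max_\ell|U_\ell|\big)\Big).$$
By (2), the right side is $O(R^3\log R)$. For large $R$ this is at most $R^4\le n^{2/L}$. ∎

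### A.3 List Recovery

*Proof of Proposition 2.* Fix an irreducible polynomial $P\in\mathbb F_R[X]$ of degree $\lambda$. One can be found in deterministic time $\mathrm{poly}(R,\lambda)$ (Shoup 1990).

For a key $z$, let $f(X)=\sum_{j=1}^{\lambda}z_jX^{j-1}$, and let $f_j=f^{\lambda^j}\bmod P$ for $0\le j<r$. Identifying $[R]$ with $\mathbb F_R$, define
$$\mathrm{Enc}(z)_i=\big(f_0(i),\dots,f_{r-1}(i)\big).$$

Given $\Lambda$, solve a linear system to find a nonzero polynomial $Q(Y_0,\dots,Y_{r-1})$ that vanishes on $\Lambda$ and has degree less than $\lambda$ in each variable. It exists because there are $\lambda^r>|\Lambda|$ coefficients.

The polynomial $Q(f_0(X),\dots,f_{r-1}(X))$ has degree at most $r(\lambda-1)^2$. If more than $r\lambda^2$ symbols of $\mathrm{Enc}(z)$ lie in $\Lambda$, it is identically zero. Reducing modulo $P$ then shows that $f$ is a root, in the field $\mathbb F_R[X]/(P)$, of
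$$Q^*(Z)=Q\big(Z,Z^\lambda,\dots,Z^{\lambda^{r-1}}\big).$$
Distinct monomials of $Q$ give distinct powers of $Z$, so $Q^*$ is nonzero and has degree less than $\lambda^r$. Its roots can be found in deterministic time $\mathrm{poly}(R,\lambda^r)$ (Berlekamp 1970). Keep those whose coefficients lie in $\{0,1\}$ and whose encodings have the required agreement. ∎

### A.4 Exact Optimization

*Proof of Lemma 3.*

**Running time.** There are at most $KM^L$ pairs $(v,c)$. Steps 1 and 4 use the same dynamic program, which computes the best value of $\langle w^{v,c},\mathrm{word}(v)\rangle$ from the leaves upward.

Closing child $i$ is worth $\max_u\langle x_i^{v,c},u\rangle$, which we compute by enumerating the masks. Opening it with symbol $s$ is worth the optimum at $(v_i,cs)$ plus the constant term of $a\mapsto\langle x_i^{v,c},\phi_{cs}(a)\rangle$.

In Step 1, the bit and the children are chosen independently. The resulting values determine the live symbols in Step 2. In Step 4, there are two cases.

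- At a node $v\le t$, the children's symbols are prescribed, and children at most $t$ must be open. Each other child takes the better of its two options. The bit is prescribed if $v<t$ and free if $v=t$.
- At a node $v>t$, the bit is free. We find the best symbol for each child and open the children with the largest positive gains, up to a total of $\kappa$.

For Step 3, goodness of the table gives, for large $R$,
$$|\Lambda(v,c)|<RB=O(R^{4L+1})\quad\text{and hence}\quad|\Lambda(v,c)|<R^{6L}\le\lambda^r.$$
Proposition 2 applies and produces polynomially many candidates. All operations on the weights are additions, sign changes, and comparisons, so the total bit complexity is polynomial.

**Correctness.** Every configuration found in Step 4 represents a member of $H$. It suffices to show that some optimal configuration is legal for a recorded pair.

Among all optimal configurations and all pairs $(t,z)$ for which they are legal, choose one with the smallest $t$. If $t=0$, it is legal for the recorded pair $(0,0^\lambda)$. Otherwise, let $c$ be the context of node $t$.

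By the definition of local objectives, changing the $i$th slot of $t$ by a vector $\Delta$ changes the global objective by $\langle x_i^{t,c},\Delta\rangle$. Whenever the $i$th child of $t$ is open and its symbol is not in $\mathrm{Live}_c(x_i^{t,c})$, close its subtree and put the best mask in its slot. The objective does not decrease. All affected nodes are greater than $t$, so the configuration remains $(t,z)$-legal and therefore optimal.

Suppose $t$ now has at most $\kappa$ open children, which includes the case that $t$ is a leaf. Then the configuration is $(t-1,z_{t-1})$-legal, or thin if $t=1$. Indeed, the earlier keys and bits are unchanged, and the only new requirement is the bound on the number of open children of $t$. This contradicts the minimality of $t$.

Thus $t$ has more than $\kappa=r\lambda^2$ open children. Each has the symbol $\mathrm{Enc}(z)_i$ prescribed for its index, and each of these symbols lies in $\Lambda(t,c)$. Step 3 therefore records $(t,z)$. ∎

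### A.5 Unpredictability

*Proof of Lemma 4.* An embedding sends each input coordinate to exactly one output coordinate, multiplies it by a fixed sign, and preserves the order of the input coordinates. Its other output coordinates are constant. Consequently, the part of $\phi(a)$ before the image of $a_i$ is determined by $\phi$ and $a_1,\dots,a_{i-1}$.

Apply this observation along the path from $v$ to the root. The bit $y_v$ occupies one position $p_v$ with a sign $e_v$, both determined by $v$ and $c(v)$. Since each word lists its own bit and then its children in order, the positions increase in preorder.

The labels before $p_v$ depend only on the bits of nodes less than $v$ and the symbols of nodes at most $v$. Each of these symbols is determined by the key of a parent, and that parent is less than $v$. All the required keys and bits can be computed from $z_v$ by (3). This proves (a), and the computation is defined for every input in $\{0,1\}^\lambda$.

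For (b), let $D_j$, for $v<j\le K$, be the distribution of $(z_v,b_v)$ obtained by choosing $z_j$ uniformly and applying (3). The true distribution is $D_K$.

For $v<j<K$, the distributions $D_{j+1}$ and $D_j$ arise by applying the same polynomial-time map to $\mathsf G(\text{uniform})$ and to a uniform pair, respectively. Also, $D_{v+1}$ is the distribution of $\mathsf G(\text{uniform})$. A circuit that distinguishes $D_K$ from uniform with advantage $\alpha$ therefore gives a distinguisher for $\mathsf G$ with advantage at least $\alpha/K$ and polynomial overhead.

The quantities $K$ and $n$ and the size of the table are all polynomial in $\lambda$. Hence $\alpha$ is negligible. The bound is uniform in $v$ because the most advantageous $v$ can be fixed in the circuit. ∎

### A.6 Regret Bound

*Proof of Theorem 2.* We repeat each hard point, as in the lower bound of Ben-David, Pál, and Shalev-Shwartz (2009). Put
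$$J=\min\{T,K-1\},\qquad k=\lfloor T/J\rfloor,\qquad\gamma=\frac1{8\lceil\sqrt k\rceil}.$$
Draw the random target $h^*$. In phase $v=1,\dots,J$, present $p_v$ for $k$ rounds. Each label independently equals $h^*(p_v)$ with probability $1/2+\gamma$. In any remaining rounds, present point $1$ with label $h^*(1)$. These last rounds cannot reduce the regret relative to $h^*$.

By Lemma 4(a), all phases before $v$ can be simulated from $z_v$, and phase $v$ can be simulated from $(z_v,b_v)$.

First suppose this pair is uniform. Conditional on $z_v$, the two values of $b_v$ give label distributions in phase $v$ whose relative entropy is at most
$$k\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16k\gamma^2\le\frac14.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Each prediction in the phase therefore differs from $e_vb_v$ with probability at least $1/4$. By Lemma 4(b), this probability is at least $1/5$ for the true pair once $n$ is large.

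The noise in the current label is independent of the prediction and the target. So disagreeing with $h^*(p_v)$ costs $2\gamma$ in expected loss relative to $h^*$. The expected regret is at least
$$\frac{2\gamma Jk}{5}\ge\frac{J\sqrt k}{40}\ge\frac{\sqrt{JT/2}}{40}.$$
Together with $K-1=\Omega(\sqrt n)$, this proves the theorem. ∎

### A.7 Hardness of Approximation

*Proof of Theorem 3.* Take $L\ge4/\varepsilon$. Choose a sufficiently large prime $R$, polynomial in $|\Phi|$, such that $\lambda\ge|\Phi|$. Pad $\Phi$ to $\lambda$ variables and sample a table. By Lemma 1, we may assume that the table is good.

For $z\in\{0,1\}^\lambda$, call a configuration *$z$-coded* if every open node that is an $i$th child has symbol $\mathrm{Enc}(z)_i$. Its bits are unrestricted. Let $H_\Phi$ be represented by the thin configurations together with the $z$-coded configurations for all satisfying assignments $z$ of $\Phi$.

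**Exact ERM.** Run Steps 1–3 of Algorithm 1 and discard the listed keys that do not satisfy $\Phi$. Use the dynamic program to optimize over thin configurations and over $z$-coded configurations for each remaining key. Return the best result.

To see that this is correct, choose an optimal permitted configuration with the fewest open nodes. Closing a subtree preserves both thinness and being $z$-coded. Hence the symbol at every open non-root node is live for its slot, since otherwise we could close that node without loss.

If this configuration is thin, the algorithm attains its value. Otherwise it is $z$-coded for a satisfying assignment $z$, and some node has more than $\kappa$ open children. Step 3 then lists $z$, so the algorithm again attains the optimum.

**The gap.** If $\Phi$ is unsatisfiable, only thin configurations remain. Lemma 2 gives
$$\log_2|H_\Phi|\le n^{2/L}\le n^{\varepsilon/2}.$$

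If $z$ satisfies $\Phi$, consider the $z$-coded configurations in which every node is open. Their symbols are fixed, so their $K$ free bits occupy fixed, distinct coordinates with fixed signs. These coordinates are shattered, and
$$\mathrm{VC}(H_\Phi)\ge K=\Omega(\sqrt n).$$

Since $\mathrm{VC}(H)\le\mathrm{Ldim}(H)\le\log_2|H|$, each of the three quantities differs between the two cases by a factor $\Omega(n^{1/2-\varepsilon/2})$. An estimate lying between the true value and $n^{1/2-\varepsilon}$ times that value would decide satisfiability. ∎
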